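# Lifting the Curse of Independence: The Pooling Cost of Sparse Graph Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the nodes of a geometric graph generator must tell each other when they start from independent noise. We consider equivariant generators whose $n$ nodes interact through $t$ rounds of global pooling, and we demand very little of the output: no node is isolated and no degree exceeds a constant $\Delta$. This already takes $\Theta(n\log^{(t)}n)$ pooled bits, where $\log^{(t)}$ is the $t$-fold iterated logarithm. Up to a constant, producing any such graph is as expensive as steering the nodes to $n$ prescribed positions without a collision. We also determine the dependence on the degree up to a factor $\log\Delta$: the cost scales as $\Delta^{-3}$ with one pooling layer and as $\Delta^{-2}$ with any larger fixed number. The lower bounds hold for every noise distribution, embedding dimension, and similarity function.

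## 1 Introduction

A common way to generate a graph is to draw one noise vector per node, transform the vectors with a permutation equivariant network, and join nodes whose outputs are similar. The GG-GAN paper (Anonymous) identifies two obstacles to this approach. The first is the *curse of independence*: nodes that never interact hit a prescribed set of $n$ distinct points with probability at most $n!/n^n$. The second is *collision avoidance*: nodes that do interact must settle, for each draw of the noise, which of them takes which position. GG-GAN bypasses both by giving each node a fixed learned identity.

This diagnosis leaves three things undetermined. (1) *Necessity*: a generator need not aim at prescribed points, or even at a prescribed graph, so it might never face the problem. (2) *Amount*: it is unclear how much interaction lifts the curse. (3) *Trade-offs*: depth, or a more permissive degree bound, might reduce that amount.

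### 1.1 The cost of generating a sparse graph

Call a graph **$\Delta$-valid** if all its degrees lie between $1$ and $\Delta$. Paths, grids, and molecular graphs are valid for small $\Delta$. Our question is:

> How many bits must independently initialized nodes pool in order to output a $\Delta$-valid graph of their own choosing?

We answer it in two parts.

**I. Validity is as costly as collision avoidance (Section 2).** A generator with $t$ pooling layers needs $\Omega(\Delta^{-3}n\log n)$ bits if $t=1$, and $\Omega(\Delta^{-2}n\log^{(t)}n)$ bits if $t\ge2$. At any depth, it needs a number of bits linear in $n$.

**II. These rates are attained (Section 3).** Sum pooling matches both bounds up to a factor $O(\log\Delta)$. In contrast, one softmax attention layer of logarithmic width suffices.

### 1.2 Relation to existing work

The difficulties of generating from independent noise have been attributed to the training objective (Vignac & Frossard, 2022) and to the sensitivity needed to separate nearby inputs (Kraß et al., 2026; see also Dym et al., 2024). Our obstruction persists under perfect training and with discontinuous networks. Width lower bounds for set networks (Wagstaff et al., 2019; Zweig & Bruna, 2022; Syed et al., 2026) and communication bounds for graph networks (Loukas, 2020) concern computation on a given input. Here the generator has no input to respect and may choose its output.

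The closest results come from hashing and communication complexity. Reaching a fixed point set amounts to minimal perfect hashing, for which counting gives a lower bound of about $n\log e$ bits (Fredman & Komlós, 1984). Sağlam & Tardos (2013) proved that deciding disjointness of two $n$-element sets in $t$ rounds takes $\Theta(n\log^{(t)}n)$ bits. The direct reduction from their theorem spends a round on testing for collisions. It therefore yields only $\Omega(n\log^{(t+1)}n)$, and only for a fixed target. We obtain the right iterated logarithm for the much weaker goal of validity, for which we know of no earlier lower bound.

Several tools are borrowed. Splitting data among many players follows Alon et al. (1999), and inverse-square laws also arise from multiparty disjointness (Chakrabarti et al., 2003). We decorrelate nodes by pinning (Montanari, 2008; Raghavendra & Tan, 2012). Our constructions use fingerprinting (Müller et al., 2014), the schedule of Sağlam and Tardos, and count-min tables (Cormode & Muthukrishnan, 2005).

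**Notation.** We write $\log$ for the binary logarithm, $\log^{(0)}n=n$, and $\log^{(t)}n=\log\log^{(t-1)}n$. The largest $t$ with $\log^{(t)}n\ge1$ is $\log^*n$. We set
$$\alpha_1=3,\qquad \alpha_t=2\quad\text{for }t\ge2.$$
Proofs are deferred to the appendix.

## 2 Fundamentals of pooled graph generation

### 2.1 Measuring interaction

Let $z_1,\dots,z_n$ be independent latents with a common law $\mu$ on a Euclidean space. A **pooling generator** of depth $t$ computes
$$s_\ell=\bigoplus_{i=1}^n h_\ell(z_i,s_1,\dots,s_{\ell-1})\quad(\ell=1,\dots,t),\qquad x_i=f(z_i,s_1,\dots,s_t).$$
In layer $\ell$, the operation $\oplus$ is any commutative and associative operation on a finite set $S_\ell$. Each edge $ij$ is then drawn independently with probability $\kappa(x_i,x_j)$, for a symmetric similarity $\kappa$. The maps $h_\ell$, $f$, and $\kappa$ need only be measurable. The **budget** is
$$B=\sum_{\ell=1}^t\log|S_\ell|.$$

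In fixed-point arithmetic, this covers sum, mean, and max pooling, PointNetST (Segol & Lipman, 2020), and linear attention (Katharopoulos et al., 2020). Our lower bounds also allow a random context vector shared by all nodes, since one can condition on it.

### 2.2 Limits of pooled graph generation

#### 2.2.1 The curse extends from points to graphs

**Proposition 1.** For every $\Delta\ge1$ there is $c_\Delta>0$ such that a pooling generator of any depth and budget $B$ outputs a $\Delta$-valid graph with probability at most $20\sqrt n\,2^Be^{-c_\Delta n}$.

For $B=0$, this says that independent nodes almost always miss the entire family of valid graphs.

#### 2.2.2 Shallow generators pay more

Our main result is that a linear budget does not suffice at any fixed depth.

**Theorem 1.** Fix $\Delta\ge1$ and $\epsilon\in(0,1)$. For all $n\ge n_0(\Delta,\epsilon)$ and $1\le t\le\log^*n$, the following holds. If
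$$b=\frac{\epsilon\,\log^{(t)}n}{18000\,(\Delta+2)^{\alpha_t}}\ge1,$$
then every pooling generator of depth $t$ and budget at most $bn$ outputs a $\Delta$-valid graph with probability at most $\epsilon$.

To see the mechanism, split the nodes into $r=\Delta+2$ shards and let an observer watch each shard's contribution to the pool. The shards remain independent in the observer's eyes. We track the *overlap* of their posterior distributions, which represents roles that a node from any shard could play.

A layer reveals about $rb$ bits per node in each of the $r$ shards. An overlap of mass $\theta$ therefore retains mass roughly $\exp(-r^2b/\theta)$, and iterating this gives the tower. Nodes in the overlap need neighbors. If the overlap is too large, all the shards end up using the same neighbor, whose degree then exceeds $\Delta$.

Avoiding this forces the final overlap below $n^{-\Omega(1/r)}$. With one layer, the $1/r$ in that exponent supplies the third power of $\Delta$. With more layers, it is absorbed by a logarithm.

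## 3 Generators that meet the bound

In this section the latents are Gaussian, so each node can extract as many independent random choices as it needs.

### 3.1 Avoiding every collision

**Proposition 2.** Let $1\le t\le\log^*n$ and $0<\delta\le1/2$. For any $n$ target points, a sum-pooling generator of depth $t$ and budget $n\log^{(t)}n+O(n\log(1/\delta))$ outputs a permutation of the targets with probability at least $1-\delta-t/n$.

Placing the targets on a line gives a path, which is $\Delta$-valid for all $\Delta\ge2$.

### 3.2 Tolerating small collisions

A larger degree bound allows several nodes to share a position, provided they can be sure that they are few. Such assurance is much cheaper than separation.

**Theorem 2.** There is an absolute constant $C$ with the following property. For fixed $t\ge1$ and $\Delta\ge3$, and for large $n$, a sum-pooling generator of depth $t$ and budget
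$$C\,\frac{\log\Delta}{\Delta^{\alpha_t}}\;n\log^{(t)}n$$
outputs a connected $\Delta$-valid graph with probability $1-o(1)$. It uses points in the plane and the unit-disc similarity $\kappa(x,y)=\mathbf 1\{\|x-y\|\le1\}$.

Let $B^*(n,t,\Delta)$ be the least budget with which depth $t$ achieves validity with probability at least $2/3$.

**Corollary 1.** Fix $\Delta\ge2$.

(a) For fixed $t$ and large $n$, with absolute constants $c,C>0$,
$$\frac{c}{\Delta^{\alpha_t}}\le\frac{B^*(n,t,\Delta)}{n\log^{(t)}n}\le\frac{C\log\Delta}{\Delta^{\alpha_t}}.$$

(b) Uniformly in $t$, we have $B^*=\Theta_\Delta(n\log^{(t)}n)$ for $t\le\log^*n$, and $B^*=\Theta_\Delta(n)$ for larger $t$. In particular, depth $\log^*n-O(1)$ is necessary and sufficient for a linear budget.

### 3.3 Attention and fixed identities

Softmax attention gives each node its own summary of the others, and so escapes the bound. The next observation uses the familiar device of counting by attention (Weiss et al., 2021).

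**Proposition 3.** With arbitrary node-wise maps before and after it, one softmax attention layer generates any $n$ targets with probability at least $1-1/n$. It needs $\lceil3\log n\rceil$ heads, two-dimensional keys, and scalar outputs of $O(\log n)$ bits.

The GG-GAN paper suggests linear attention as a route to scalability. With independent noise, this saves little. At constant depth and $O(\log n)$-bit precision, validity requires $\Omega_\Delta(n\log^{(t)}n/\log n)$ pooled numbers, and a dense implementation computes a contribution to each of them at every node. The work is then nearly quadratic again. With GG-GAN's fixed identities, a node-wise map produces any fixed graph with no pooling at all.

## 4 Conclusions

For pooling generators, the cost of collision avoidance cannot be escaped by a clever choice of geometry. The degree constraints alone impose it. We determined its order in $n$ at every depth, and its polynomial order in $\Delta$ at every fixed depth.

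The factor $\log\Delta$ between our bounds remains open. The results are asymptotic and concern information only: we have not bounded the size of the node-wise maps in our constructions, nor shown that training would find them.

## References

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

Anonymous. GG-GAN: A geometric graph generative adversarial network. Manuscript under double-blind review.

A. Chakrabarti, S. Khot, and X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. *CCC*, 2003.

G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

M. Fredman and J. Komlós. On the size of separating systems and families of perfect hash functions. *SIAM J. Algebraic Discrete Methods*, 1984.

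A. Katharopoulos, A. Vyas, N. Pappas, and F. Fleuret. Transformers are RNNs. *ICML*, 2020.

H. Kraß, S. M. Moosavi, and M. Niepert. GLASS: Global latent aggregation with slot-based set decoding for scalable all-atom crystal generation. arXiv:2609.37158, 2026.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

I. Müller, P. Sanders, R. Schulze, and W. Zhou. Retrieval and perfect hashing using fingerprinting. *SEA*, 2014.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

M. Sağlam and G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. *FOCS*, 2013.

N. Segol and Y. Lipman. On universal equivariant set networks. *ICLR*, 2020.

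A. Syed, A. Nambiar, and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

C. Vignac and P. Frossard. Top-N: Equivariant set and graph generation without exchangeability. *ICLR*, 2022.

E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, and M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019.

G. Weiss, Y. Goldberg, and E. Yahav. Thinking like transformers. *ICML*, 2021.

A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. *NeurIPS*, 2022.

## A Deferred proofs

Write $\mathcal V$ for the event that the graph is $\Delta$-valid. For a transcript $s=(s_1,\dots,s_t)$, put $W_s(z,z')=\kappa(f(z,s),f(z',s))$.

### A.1 Proof of Proposition 1

There are $2^B$ transcripts. By a union bound, it suffices to prove the bound $20\sqrt n\,e^{-c_\Delta n}$ for the graph drawn from independent latents and one fixed kernel $W_s$.

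Color the nodes red or blue by fair coins. The *anchor* of a blue node is its red neighbor of least index, if it has one. Let $N$ count the blue nodes with an anchor. For any fixed valid graph, $\mathbb EN\ge n/4$ and $N\le n$, so $N\ge n/8$ with probability at least $1/7$. Hence
$$\Pr(\mathcal V)\le7\Pr(\mathcal V,\ N\ge n/8).$$

Condition on the colors, the red latents, and the set of blue nodes that have anchors. If $N\ge n/8$, the first $u=\lceil n/8\rceil$ anchors are i.i.d. with some law $(q_v)_{v\in[n]}$. Validity requires that no value occur more than $\Delta$ times.

Let $E(x)=\sum_{i=0}^\Delta x^i/i!$. This function is log-concave on $[0,\infty)$, because $E'/E=1-(x^\Delta/\Delta!)/E$ is decreasing. The probability that no value occurs more than $\Delta$ times is
$$u!\,[\zeta^u]\prod_vE(q_v\zeta)\le\frac{u!}{u^u}\prod_vE(q_vu)\le e\sqrt u\,\big(e^{-u/n}E(u/n)\big)^n.$$
The base of the last power is $\Pr(\mathrm{Poisson}(u/n)\le\Delta)$. It is at most $e^{-c_\Delta}:=\Pr(\mathrm{Poisson}(1/8)\le\Delta)<1$. Finally, $7e<20$. ∎

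### A.2 Proof of Theorem 1

Throughout, $n$ is large in terms of $\Delta$ and $\epsilon$, and all estimates are uniform in $t\le\log^*n$. Integrals are with respect to $\mu$, relations between densities hold almost everywhere, and information is measured in nats.

**Step 1: The observer.** Put $r=\Delta+2$ and $m_\ell=\lfloor n/(4^\ell r)\rfloor$. For $\ell\le t$,
$$m_\ell\ge\frac{n}{2\cdot4^\ell r}\ge\frac n{\log n},\qquad B\le bn\le n\log n.\tag{1}$$
Choose $r$ disjoint *shards* of $m_0$ nodes each. Let $s_\ell^j$ be the aggregate of the layer-$\ell$ messages of shard $j$.

Let $\mathcal G_{\ell,k}$ be the $\sigma$-field generated by all shard aggregates through layer $\ell$ and by the latents of all nodes except the first $k$ of each shard. We call these excepted nodes *hidden* and all others *revealed*.

The observed data determine $s_1,\dots,s_\ell$ recursively. Once these values are fixed, the hidden latents are consistent with the data exactly when
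$$\bigoplus_{i\in\text{shard }j}h_{\ell'}(z_i,s_1,\dots,s_{\ell'-1})=s^j_{\ell'}\qquad(\ell'\le\ell,\ j\le r).$$
Each condition involves only one shard. This has three consequences:

- Given $\mathcal G_{\ell,k}$, the shards are independent.
- The hidden latents of a shard have law $\mu^{\otimes k}$ conditioned on a permutation invariant event, which almost surely has positive probability.
- That conditional law is a function of $s_1,\dots,s_{\ell-1}$ and the shard's own latents.

When discussing one shard, we denote its latents by $a_1,a_2,\dots$.

**Lemma 1.** For each $1\le\ell\le t$ there is an integer $k_\ell\in(m_\ell,2m_\ell]$ such that, in every shard,
$$I(a_1;\mathcal G_{\ell,k_\ell})\le B/m_\ell,\qquad I(a_1;a_2\mid\mathcal G_{\ell,k_\ell})\le B/m_\ell^2.$$

*Proof.* Set $\phi(k)=I(a_1;\mathcal G_{\ell,k})$. Given all latents other than $a_1,\dots,a_k$, the observed data are determined by this shard's aggregates, which take at most $2^B$ values. By independence and symmetry,
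$$k\phi(k)\le I(a_1,\dots,a_k;\mathcal G_{\ell,k})\le B.$$
Since $\mathcal G_{\ell,k-1}$ contains $\mathcal G_{\ell,k}$ and determines $a_k$, the chain rule gives
$$\phi(k-1)-\phi(k)\ge I(a_1;a_k\mid\mathcal G_{\ell,k})=I(a_1;a_2\mid\mathcal G_{\ell,k}).$$
Summed over $m_\ell<k\le2m_\ell$, the left side is at most $B/m_\ell$. So one term is at most $B/m_\ell^2$. By symmetry, the same $k$ serves all shards. ∎

Put $k_0=m_0$ and $\mathcal F_\ell=\mathcal G_{\ell,k_\ell}$. We have $k_\ell\le k_{\ell-1}/2$, so $(\mathcal F_\ell)$ is a filtration. Let $p_\ell^j$ be the conditional density, given $\mathcal F_\ell$, of a hidden latent in shard $j$. Then $p_0^j=1$. Given $\mathcal F_{\ell-1}$, the densities $p_\ell^1,\dots,p_\ell^r$ are independent, with means $p_{\ell-1}^1,\dots,p_{\ell-1}^r$.

**Lemma 2.** Let $\xi=n^{-1/6}$ and fix a shard $j$.

(a) Let $\mathcal H\supseteq\mathcal F_\ell$ be conditionally independent of this shard given $\mathcal F_\ell$. Let $w$ be an $\mathcal H$-measurable function with values in $[0,1]$, and let $k_t\le k\le k_\ell$. Suppose that, given $\mathcal H$ and the shard's latents, $Y_1,\dots,Y_k\in[0,1]$ are independent with means $w(a_i)$. Then
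$$\mathbb E\Big(\frac1k\sum_{i\le k}Y_i-\int wp_\ell^j\Big)^2\le\xi^2.$$

(b) If $w$ takes values in $[0,1]$ and is determined by $\mathcal F_{\ell-1}$ and $(p_\ell^i)_{i\ne j}$, then $\mathbb E\big|\int w\,(p_\ell^j-p_{\ell-1}^j)\big|\le\xi$.

*Proof.* (a) Given $\mathcal H$, each $Y_i$ has mean $\int wp_\ell^j$. The covariance of two of them is at most the total variation distance between the conditional law of $(a_1,a_2)$ and the product of its marginals. This distance is zero if $\ell=0$. Otherwise, by Pinsker's inequality, Jensen's inequality, and Lemma 1, its expectation is at most $\sqrt B/m_\ell$. By (1), $1/k+\sqrt B/m_\ell\le n^{-1/3}$.

(b) Apply (a) at stage $\ell-1$ with $k=k_\ell$ and $Y_i=w(a_i)$. The conditional expectation of their average given $\mathcal F_\ell$ is $\int wp_\ell^j$. Jensen's inequality completes the proof. ∎

**Step 2: Parameters.** Set $A=50br^2/\epsilon\ge450$ and $y_0=1$. Define
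$$\log K_\ell=A\,8^\ell y_{\ell-1},\qquad y_\ell=K_\ell\,y_{\ell-1}.$$
Then $\log y_\ell\le A\,9^\ell y_{\ell-1}$. We claim that
$$y_t\le n^{1/(40r)}.\tag{2}$$
For $t=1$, this follows from $A=\log n/(360r)$.

For $t\ge2$, let $\tau_\ell=40rA\,9^{\ell+1}y_\ell$, so that $40r\log y_\ell\le\tau_{\ell-1}$. We have
$$\log\tau_1\le\log(3240rA)+9A\le10A\le\log^{(t)}n,$$
and, for $\ell\ge2$,
$$\log\tau_\ell\le\log(9\tau_{\ell-1})+\tau_{\ell-1}/2\le\tau_{\ell-1}.$$
By induction, $\tau_\ell\le\log^{(t-\ell)}n$ for $1\le\ell<t$. Thus $40r\log y_t\le\tau_{t-1}\le\log n$, proving (2).

**Step 3: The overlap survives.** We construct $\mathcal F_\ell$-measurable functions $\omega_\ell$ with
$$0\le\omega_\ell\le\min_jp_\ell^j,$$
starting from $\omega_0=1$. At stage $\ell$, put $\rho_j=p_\ell^j/p_{\ell-1}^j$, with value $1$ where the denominator vanishes. Given $\mathcal F_{\ell-1}$, these functions are independent and have pointwise mean $1$. Define $R_0=1$ and
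$$R_j=\rho_1\cdots\rho_j\;\mathbf 1\Big\{\prod_{i\le j}\max(\rho_i,1)\le K_\ell\Big\},\qquad \omega_\ell=\frac{\omega_{\ell-1}R_r}{K_\ell}.$$
We have $R_j\le K_\ell$ and $R_j\le R_{j-1}\rho_j$. Also $R_r\le K_\ell\rho_j$ for every $j$, which gives $\omega_\ell\le p_\ell^j$.

The expected mass lost to truncation is
$$\Lambda_\ell=\mathbb E\int\omega_{\ell-1}(\rho_1\cdots\rho_r-R_r)=\mathbb E\int\omega_{\ell-1}(1-R_r).$$
Truncation occurs only where $\sum_j\ln_+\rho_j>\ln K_\ell$. Conditional independence therefore gives
$$\Lambda_\ell\le\frac1{\ln K_\ell}\sum_j\mathbb E\int\omega_{\ell-1}\rho_j\ln_+\rho_j\le\frac1{\ln K_\ell}\sum_j\mathbb E\int p_{\ell-1}^j(\rho_j\ln\rho_j+1).$$
Each summand on the right equals $I(a_1;\mathcal F_\ell\mid\mathcal F_{\ell-1})+1$. By Lemma 1 and (1), it is at most $B/m_\ell+1\le3\cdot4^\ell rb$. Hence
$$y_{\ell-1}\Lambda_\ell\le\frac{3r^2b}{A\ln2}\,2^{-\ell}\le\frac\epsilon{10}\,2^{-\ell}.\tag{3}$$

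Next, telescope:
$$K_\ell\int\omega_\ell-\int\omega_{\ell-1}=\sum_j\int\omega_{\ell-1}R_{j-1}(\rho_j-1)-\sum_j\int\omega_{\ell-1}(R_{j-1}\rho_j-R_j).$$
Each term of the first sum has mean zero. Its expected absolute value is at most $K_\ell\xi$, by Lemma 2(b) with $w=\omega_{\ell-1}R_{j-1}/(K_\ell p_{\ell-1}^j)$. Here and below, $0/0=0$ in weights. The terms of the second sum are nonnegative and have total mean $\Lambda_\ell$.

Multiply by $y_{\ell-1}$ and sum over $\ell$. By (2) and (3),
$$\mathbb E\Big|y_t\int\omega_t-1\Big|\le\frac\epsilon{10}+rty_t\xi=\frac\epsilon{10}+o(1).\tag{4}$$

**Step 4: Outside neighbors create a large degree.** From now on, "hidden" refers to stage $t$. The kernel $W=W_s$ is $\mathcal F_t$-measurable. Let $V_j$ consist of shard $j$ and all revealed nodes. Put
$$c_j=\int\omega_t(z)\Big(1-\prod_{v\in V_j}\big(1-W(z,z_v)\big)\Big)\,d\mu(z),\qquad\eta=n^{-1/(20r)}.$$

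**Lemma 3.** For each $j$, $\Pr(\mathcal V,\ c_j>\eta)\le rn^{-1/9}$.

*Proof.* The *anchor* of a node outside $V_j$ is its neighbor of least index in $V_j$, if it has one. A node with latent $z$ has anchor $v$ with probability
$$\pi_v(z)=W(z,z_v)\prod_{v'\in V_j,\ v'<v}\big(1-W(z,z_{v'})\big).$$
Define a measure on $V_j$ by $\nu(v)=\int\omega_t\pi_v$. Its total mass is $c_j$. Let $H_0=\{v:\nu(v)\ge\eta/(2n)\}$, so that $\nu(H_0)\ge c_j-\eta/2$.

Process the other $r-1$ shards in order. For the $i$-th, let $N_i$ count its hidden nodes with anchor in $H_{i-1}$, and let $H_i\subseteq H_{i-1}$ be the set of those anchors.

The set $H_{i-1}$ is determined by $\mathcal F_t$, the other shards, and edge coins not involving this shard's hidden nodes. So Lemma 2(a) applies with $w=\sum_{v\in H_{i-1}}\pi_v$. The shard's density dominates $\omega_t$. By Chebyshev's inequality,
$$N_i/k_t\ge\nu(H_{i-1})-n^{-1/9}\tag{5}$$
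except with probability $n^{-1/9}$.

Suppose that $\mathcal V$, $c_j>\eta$, and all the inequalities (5) hold. We show that $\nu(H_i)\ge\eta^{2i+2}$ for $0\le i\le r-1$. For $i=0$, this follows from $\eta/2\ge\eta^2$. For $i\ge1$, the induction hypothesis gives $\nu(H_{i-1})\ge\eta^{2i}\ge n^{-1/10}$, so $N_i\ge k_t\eta^{2i}/2$. Validity implies $|H_i|\ge N_i/\Delta$. Therefore
$$\nu(H_i)\ge\frac\eta{2n}\cdot\frac{k_t\eta^{2i}}{2\Delta}\ge\frac{\eta^{2i+1}}{4\Delta\log n}\ge\eta^{2i+2}.$$
Thus $H_{r-1}$ is nonempty. Its members have neighbors in $r-1=\Delta+1$ different shards, contradicting $\mathcal V$. ∎

**Step 5: The overlap needs outside neighbors.** Let $a_1,a_2,\dots$ be the latents of shard $r$, and let $v_1$ be its first node. With $R_{r-1}$ taken from stage $t$, define
$$w=\frac{\omega_{t-1}R_{r-1}}{K_tp_{t-1}^r},\qquad w'=\frac{\omega_t}{p_t^r},\qquad Q=\mathbb E[\mathbf 1_{\mathcal V}\,w(a_1)].$$
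Then $0\le w'\le w\le1$. By Step 3,
$$\mathbb E[(w-w')(a_1)]=\frac1{K_t}\mathbb E\int\omega_{t-1}(R_{r-1}\rho_r-R_r)\le\frac{\Lambda_t}{K_t}\le\frac\epsilon{10y_t}.\tag{6}$$

The function $w$ is determined by $\mathcal F_{t-1}$ and the other shards. Hence permuting the first $k_{t-1}$ nodes of shard $r$, together with their edge coins, changes neither $w$ nor $\mathcal V$. We use this symmetry twice.

First, in the definition of $Q$ we may replace $w(a_1)$ by the average of $w(a_1),\dots,w(a_{k_{t-1}})$. The two parts of Lemma 2 and the inequality $wp_t^r\ge\omega_t$ give
$$Q\ge\mathbb E\Big[\mathbf 1_{\mathcal V}\int wp_{t-1}^r\Big]-\xi\ge\mathbb E\Big[\mathbf 1_{\mathcal V}\int\omega_t\Big]-2\xi.$$
By (2) and (4),
$$y_tQ\ge\Pr(\mathcal V)-\epsilon/10-o(1).\tag{7}$$

Second, on $\mathcal V$ the node $v_1$ has a neighbor. Choose one, $J$, uniformly. By symmetry, $\mathbb E[\mathbf 1_{\mathcal V}w(a_1)\mathbf 1\{J=v\}]$ is the same for all $v$ in positions $2,\dots,k_{t-1}$ of shard $r$. The event that $J$ is a hidden node of shard $r$ therefore contributes at most
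$$\frac{k_t-1}{k_{t-1}-1}\,Q\le\frac Q2.$$
In every other case, $J\in V_j$ for some $j<r$. Using (6),
$$\frac Q2\le\frac\epsilon{10y_t}+\sum_{j<r}\mathbb E\big[\mathbf 1_{\mathcal V}\,w'(a_1)\,\mathbf 1\{v_1\text{ has a neighbor in }V_j\}\big].$$

Given $\mathcal F_t$ and shard $j$, the variable $w'(a_1)\mathbf 1\{v_1\text{ has a neighbor in }V_j\}$ lies in $[0,1]$ and has mean exactly $c_j$. Split according to whether $c_j\le\eta$. By Lemma 3, each summand is at most $\eta+rn^{-1/9}$, which is $o(1/y_t)$ by (2). So $y_tQ\le\epsilon/5+o(1)$. Together with (7), this yields
$$\Pr(\mathcal V)\le3\epsilon/10+o(1)\le\epsilon.\qquad∎$$

### A.3 Proof of Proposition 2

The constructions use shared random tables. By averaging, these can be fixed at the end without lowering the success probability.

**Lemma 4.** Suppose at most $u\le n$ nodes each hold an element of $[M]$. One modular sum of $\log\binom{M+\lfloor u\rfloor}{M}+\log n+1$ bits reveals the histogram of these elements, except with probability $1/n$.

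*Proof.* There are $N=\binom{M+\lfloor u\rfloor}{M}$ possible histograms. Choose a prime $P\in(nN,2nN]$ and give each element of $[M]$ an independent uniform weight in $\mathbb Z_P$. Each node contributes the weight of its element, or zero if it has none. Since $P>n$, a given wrong histogram has the same sum as the true one with probability $1/P$. Take a union bound. ∎

For $u\ge1$, the binomial coefficient is at most both $(e(1+M/u))^u$ and $(e(1+u/M))^M$.

**Lemma 5.** Let $1\le t\le\log^*n$ and $0<\delta\le1/2$. If at most $u_1\le n$ nodes participate, then $t$ layers give them distinct consecutive labels, except with probability $\delta+t/n$. The budget is $u_1\log^{(t)}n+O(u_1\log(1/\delta)+t\log n)$.

*Proof.* Write $\lambda_i=\log^{(i)}n$ and set
$$u_{\ell+1}=\frac{u_\ell}{2\lambda_{t-\ell}},\qquad M_\ell=\Big\lceil\frac{2^{\ell+1}u_\ell\lambda_{t-\ell}}\delta\Big\rceil.$$
In layer $\ell$, each unlabeled participant picks a uniform bucket in $[M_\ell]$, and the histogram is published by Lemma 4. Nodes that are alone in their bucket take the next labels in bucket order. Layers with $u_\ell<1$ are skipped.

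If at most $u_\ell$ nodes enter layer $\ell$, the expected number left is at most $u_\ell^2/M_\ell\le\delta2^{-\ell}u_{\ell+1}$. By Markov's inequality, more than $u_{\ell+1}$ are left with probability at most $\delta2^{-\ell}$. Since $u_{t+1}\le1/2$, the failure bound follows.

Layer $\ell$ costs at most
$$u_\ell\big(\lambda_{t-\ell+1}+\ell+\log(1/\delta)+O(1)\big)+O(\log n).$$
We have $u_\ell\le2^{1-\ell}u_1$, and $u_\ell\lambda_{t-\ell+1}=u_{\ell-1}/2$ for $\ell\ge2$. Summing gives the budget. ∎

For Proposition 2, take $u_1=n$ and send the node labeled $i$ to the $i$-th target. ∎

### A.4 Proof of Theorem 2

Put $D=\Delta-2$. Each node will either receive a label, with labels distinct and consecutive, or become a *guest* of a labeled node. No node will have more than $D$ guests.

Place label $i$ at $(i,0)$ and its guests at $(i,(-1)^i)$. The unit-disc graph is then a path with cliques attached. It is connected, and its degrees are at most $D+2=\Delta$.

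Set
$$d=\begin{cases}\lceil D^{-2}\log n\rceil,&t=1,\\[2pt] \lceil2D^{-1}\log^{(t)}n\rceil,&t\ge2,\end{cases}\qquad M=nd^8,\qquad T=\lceil11n/D\rceil.$$
Note that $d\to\infty$.

**The first layer.** Node $i$ picks a uniform bucket $\beta_i\in[M]$ and uniform tags $\sigma_{i1},\dots,\sigma_{id}\in[d^2]$. For each $j\le d$, a shared uniformly random table $F_j:[M]\times[d^2]\to[T]$ sends it to the *cell* $F_j(\beta_i,\sigma_{ij})$.

We publish the bucket histogram and the $d$ cell histograms in parallel. By Lemma 4, this fails with probability $o(1)$ and costs
$$O(n\log d)+O\Big(d\,\frac{n\log\Delta}\Delta\Big)=O\Big(\frac{\log\Delta}{\Delta^{\alpha_t}}\,n\log^{(t)}n\Big),$$
with an absolute constant once $n$ is large.

**Labels and guests.** Call a node *core* if it is alone in its bucket. Core nodes take labels in bucket order. The number $Y$ of other nodes has mean at most $n/d^8$, so $Y\le n/d^4$ with probability $1-o(1)$.

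For each triple $(\beta,j,\sigma)$ in which $\beta$ is a bucket with at least two nodes, reserve a different core node, in lexicographic order. If $Y\le n/d^4$, this uses at most $Yd^3\le n/d$ core nodes and leaves at least $n/2$ unreserved.

Call a cell *light* if it contains at most $D$ nodes. A non-core node $i$ finds the first $j$ for which its cell is light and becomes a guest of the node reserved for $(\beta_i,j,\sigma_{ij})$. All guests of that node lie in the same light cell, so there are at most $D$ of them. Non-core nodes with no light cell are *leftover*.

**Few nodes are leftover.** Condition on bucket choices with $Y\le n/d^4$. Consider a non-core node whose bucket has at most $d$ members. Its cell in table $j$ fails to be light only if one of the following occurs:

- At least $D$ core nodes enter the cell. Their cells are independent and uniform, so this has probability at most $\binom nDT^{-D}\le(e/11)^D\le4^{-D}$.
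- Another member of its bucket picks the same tag. This has probability at most $1/d$.
- A non-core node with a different bucket or tag enters the cell. This has probability at most $Y/T\le D/d^4$.

For large $d$, the total is at most $2^{-D}$. Given the buckets, the $d$ trials are independent, so the node is leftover with probability at most $2^{-dD}$.

Unconditionally, a node's bucket has more than $d$ members with probability at most $\binom ndM^{-d}\le d^{-8d}\le2^{-dD}$. By Markov's inequality, with probability $1-o(1)$ the number of leftover nodes is at most
$$u=2dn\,2^{-dD}.$$

**Finishing when $t=1$.** Each leftover node becomes a guest of an independently and uniformly chosen unreserved core node. The probability that some host receives more than $D$ of them is at most
$$n(2u/n)^{D+1}=n(4d)^{D+1}2^{-dD(D+1)}\le(4d)^{D+1}n^{-1/D}=o(1).$$

**Finishing when $t\ge2$.** Here $u\le2dn/(\log^{(t-1)}n)^2\le n/\log^{(t-1)}n$. Apply Lemma 5 to the leftover nodes with $t-1$ layers and $\delta=1/d$, and append their labels to those of the core. This costs $O(n)$ bits and fails with probability $o(1)$. ∎

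### A.5 Proof of Corollary 1

(a) The lower bound is Theorem 1 with $\epsilon=1/2$, using $\Delta+2\le2\Delta$. The upper bound is Theorem 2 for $\Delta\ge3$, and Proposition 2 with $\delta=1/4$ for $\Delta=2$.

(b) Proposition 2, at depth $\min(t,\log^*n)$, gives the upper bound. Theorem 1 gives the lower bound when $t\le\log^*n$ and $b\ge1$. In the remaining cases the claimed order is $\Theta_\Delta(n)$, and Proposition 1 gives $B^*=\Omega_\Delta(n)$. ∎

### A.6 Proof of Proposition 3

Each node draws $h=\lceil3\log n\rceil$ random bits. The strings are distinct with probability at least $1-1/n$.

For head $\ell\in\{0,\dots,h-1\}$, let $q_i$ be the integer encoded by the first $\ell$ bits of node $i$. Use query $\beta(2q_i,-1)$, key $(q_j,q_j^2)$, and the $(\ell+1)$-th bit of node $j$ as value, where $\beta=\lceil\ln(8n^2)\rceil$. The score is $\beta q_i^2-\beta(q_i-q_j)^2$.

Nodes with a different prefix receive total weight at most $ne^{-\beta}\le1/(8n)$. After rounding to precision $1/(8n)$, the output is within $1/(4n)$ of the fraction of nodes with next bit $1$ among those sharing the prefix.

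Let $N_\ell$ be the number of nodes sharing the first $\ell$ bits of node $i$, so $N_0=n$. Multiplying the output of head $\ell$ by $N_\ell$ and rounding gives the exact number with next bit $1$, and hence $N_{\ell+1}$. Node $i$ thus recovers every $N_\ell$. Its lexicographic rank is $1+\sum(N_\ell-N_{\ell+1})$, summed over those $\ell$ for which its $(\ell+1)$-th bit is $1$. It outputs the target of that rank. ∎
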